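# Minimax Estimation of Mixing Matrices under Marginal Independence: A Three-Coloring Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Kanamori, Hirose and Yamamoto showed that the mixing matrix of several unlabeled mixtures can be identified when each latent component is independent on some pair of coordinates. We ask how many samples this takes when each coordinate has $k$ values, and how the answer depends on which components are independent on which pairs. Under a total-variation form of their identifying conditions, we determine the minimax error for every such pattern, up to factors that depend on neither $k$ nor the sample size. A fixed small error costs order $k^{4/5}$, $k$ or $k^{4/3}$ samples, whereas the existing kernel bound gives $k^2$. The first order occurs exactly when all components are independent on a common pair. The other two are separated by a coloring property. For each pair, take the set of components that are dependent on it as an edge of a hypergraph. The cost is $k^{4/3}$ if and only if this hypergraph becomes 3-colorable after the deletion of one vertex and its edges. Deciding which exponent applies is therefore NP-hard. One procedure, based on reweighted collision counts, attains all three rates.

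## 1 Introduction

In weakly supervised learning, one often has several unlabeled data sets that contain the same classes in different, unknown proportions. These proportions form the mixing matrix. Once it is known, class-conditional expectations can be estimated by signed combinations of the data sets. Kanamori, Hirose and Yamamoto [1] proved that the matrix is identified if every class is independent on at least one coordinate pair, subject to rank and no-cancellation conditions. The pair may vary from class to class.

Their identification theorem treats all arrangements of these independences alike. We ask whether the arrangements are also alike statistically. The question matters when a coordinate takes a large number $k$ of values, as words or finely binned measurements do. With the indicator kernel and $n$ samples per mixture, the uniform bound in [1, Theorem 3] gives an error of order $k/\sqrt n$ in the model considered below. This is informative only when $n$ exceeds the number $k^2$ of cells in a bivariate table.

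Our main result gives the optimal error for every arrangement. Suppose first that all components are independent on one common pair. Then order $k^{4/5}$ samples are necessary and sufficient for a fixed small error. The mixing matrix can thus be estimated while most symbols remain unseen, and before the components could be learned in total variation even with labels.

Without a common pair, the cost is $k$ or $k^{4/3}$, and the choice depends on all pairs jointly. An inaccurate candidate for a component contains a positive, negative or negligible amount of each other component. A pair exposes the error cheaply if its dependent components all fall in the same one of these three categories. Otherwise they can supply noise that cancels from the signal. The expensive case arises exactly when some error escapes every relevant pair, and such an error is a proper 3-coloring.

Section 2 discusses earlier work. Section 3 defines the model and states the classification. Section 4 constructs the estimator, Section 5 gives the lower bounds, and Section 6 concludes. All proofs are in the appendices.

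## 2 Related Work

**Mixture proportions from independence.** Mixture proportions are usually identified through irreducibility [3]. Hirose, Narahara and Kanamori [2] replaced this assumption by class-conditional independence in the binary case, and proved asymptotic normality for fixed distributions and test functions. The work closest to ours is [1], which treats many components and introduces the Product-Marginal Maximum Mean Discrepancy (PM-MMD). We take the model and the search over affine combinations from that paper. Our contribution is the optimal dependence on the alphabet and on the independence pattern.

**Product mixtures and tensor methods.** Identifiability of product mixtures is studied in [4, 5], and estimation in [6, 7]. Sivan [8] recently gave a polynomial-time decomposition under the condition of [5]. These methods recover the components themselves, which requires at least order $k$ samples in total variation. For a single $k\times k$ probability table, even distinguishing rank one from rank two requires order $k$ samples [9]. We go below this order by comparing several mixtures and estimating only their weights.

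**Distribution testing.** At fixed accuracy, testing independence on $[k]^2$ costs order $k$ samples [13], and testing equality of two distributions on $[k]^2$ costs order $k^{4/3}$ [10–12]. Testing for a mixture of accessible components is studied in [14]. We borrow two ideas from this literature. Our weights are a form of the flattening of Diakonikolas and Kane [13]. Hiding informative light symbols among uninformative heavy ones goes back to [10, 11]. Chain statistics have also been used for sublinear estimation in regression [15]. To our knowledge, the rates for the present problem and the coloring criterion are new.

## 3 Minimax Rates for Independence Patterns

### 3.1 Observed Mixtures and the Margin Condition

Fix $m\ge2$, $d\ge2$ and $\bar r>1$. The components $p_1,\dots,p_m$ are distributions on $[k]^d$. We observe $n$ independent samples from each mixture
$$U_\ell=\sum_{i=1}^m\theta_{\ell i}p_i,\qquad \ell\in[m],$$
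where $\Theta=(\theta_{\ell i})$ is invertible and row-stochastic. Let $\mathbf e_i$ be the $i$th standard basis vector, and put
$$\Delta=\{r\in\mathbb R^m:\ \mathbf 1^Tr=1,\ \|r\|_1\le\bar r\},\qquad r_i=(\Theta^T)^{-1}\mathbf e_i .$$
For $r\in\Delta$, the vector $\beta=\Theta^Tr$ also lies in $\Delta$, and $\sum_\ell r_\ell U_\ell$ equals $q_\beta:=\sum_i\beta_ip_i$. In particular, the weight vector $r_i$ recovers $p_i$. The dependence of $q_\beta$ on a pair $e=(s,t)$ is the signed table
$$D_e(\beta)=q_\beta(x_s,x_t)-q_\beta(x_s)\,q_\beta(x_t).$$

A *pattern* $\mathbf R=(R_e)_{e\in\mathcal A}$ assigns a nonempty set $R_e\subseteq[m]$ to each pair in a set $\mathcal A$ of coordinate pairs, with $\bigcup_eR_e=[m]$. The pairs may overlap. Write
$$J_e=[m]\setminus R_e,\qquad \rho_e(\beta)=\min_{i\in R_e}\|\beta-\mathbf e_i\|_1 .$$

**Definition 1.** The class $\mathcal C_k(\mathbf R,\gamma)$ consists of all $(\Theta,p_1,\dots,p_m)$ such that

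- (i) $r_i\in\Delta$ for all $i$;
- (ii) $D_e(\mathbf e_i)=0$ for all $e\in\mathcal A$ and $i\in R_e$;
- (iii) $\|D_e(\beta)\|_1\ge\gamma\rho_e(\beta)$ for all $e\in\mathcal A$ and $\beta\in\Delta$.

**Remark 1.** The margin condition (iii) quantifies the assumptions of [1]. Their subset-rank and no-cancellation conditions imply that the zeros of $D_e$ are exactly the $\mathbf e_i$ with $i\in R_e$. The Hessian condition in their Theorems 4 and 5 says that the derivative of $D_e$ is injective at these zeros. By compactness, the two facts give (iii) for some $\gamma>0$. We hold $\gamma$ fixed as $k$ grows, and impose no lower or upper bound on individual cell probabilities.

The error $\operatorname{err}(\widehat\Theta,\Theta)$ is the Frobenius distance, minimized over column permutations. The *minimax error* $\varepsilon^*(n,k)$ is the infimum of those $\varepsilon$ for which some estimator satisfies
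$$\Pr\{\operatorname{err}(\widehat\Theta,\Theta)>\varepsilon\}\le1/4\quad\text{throughout }\mathcal C_k(\mathbf R,\gamma).$$
The estimator may use the pattern. Below, $c$ and $C$ denote positive constants that depend only on $m,d,\bar r,\gamma$ and may change from line to line.

### 3.2 Classification of Patterns

A family of subsets of $[m]$ is *3-colorable* if some map $[m]\to\{-,0,+\}$ takes at least two values on every member. A family containing a singleton or the empty set is therefore not 3-colorable. For each component $i$, define
$$\mathcal H_i=\{J_e:\ e\in\mathcal A,\ i\in R_e\}.$$
This is the hypergraph $\{J_e\}_{e\in\mathcal A}$ with the vertex $i$ and its edges deleted.

**Definition 2.** A pattern has *type 0* if $R_e=[m]$ for some $e$. It has *type 2* if some $\mathcal H_i$ is 3-colorable. Otherwise it has *type 1*.

Types 0 and 2 exclude each other, because in type 0 every $\mathcal H_i$ contains the empty set. Let $\psi_{\mathbf R}$ be the rate assigned to the type of $\mathbf R$ in the following table.

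| Type | Rate | Order of the sample size for small error $\varepsilon$ |
|---|---|---|
| 0 | $\psi_0=n^{-1/2}+k^2n^{-5/2}$ | $\varepsilon^{-2}+k^{4/5}\varepsilon^{-2/5}$ |
| 1 | $\psi_1=n^{-1/2}+kn^{-1}$ | $\varepsilon^{-2}+k\,\varepsilon^{-1}$ |
| 2 | $\psi_2=n^{-1/2}+k^2n^{-3/2}$ | $\varepsilon^{-2}+k^{4/3}\varepsilon^{-2/3}$ |

**Theorem 1.** *There is $\gamma_0=\gamma_0(m,d,\bar r)>0$ such that, for every pattern $\mathbf R$ and all $0<\gamma\le\gamma_0$, $k\ge4^m$ and $n\ge1$,*
$$c\min\{1,\psi_{\mathbf R}\}\le\varepsilon^*(n,k)\le C\min\{1,\psi_{\mathbf R}\}.$$

The theorem combines Theorems 2 and 3 below.

**Example 1.** With two components, the cost is $k^{4/5}$ if they are independent on a common pair, and $k$ otherwise.

**Example 2.** Let $m=d\ge3$, use all pairs, and put $R_{st}=[m]\setminus\{s,t\}$. Thus component $i$ is independent on exactly those pairs that avoid coordinate $i$. Each $\mathcal H_i$ is the complete graph $K_{m-1}$. The cost is $k^{4/3}$ for $m=3,4$, and drops to $k$ for $m\ge5$. When $m=5$, removing any one of the ten pairs from $\mathcal A$ raises it to $k^{4/3}$ again. Up to relabeling, the case $m=3$ is the singleton pattern in the experiments of [1].

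**Corollary 1.** *When the pattern is the input, deciding whether it has type 2 is NP-complete.*

### 3.3 Cost of the Independence Diagnostic

An advantage of marginal independence, emphasized in [1, Section 4.3], is that a proposed weight vector can be checked against data. This check is more expensive than an ordinary independence test.

**Corollary 2.** *Let $m\ge3$ and let $c_*>0$ be a sufficiently small constant. Given $r\in\Delta$ and samples from arbitrary distributions $U_1,\dots,U_m$ on $[k]^2$, consider deciding whether $\sum_\ell r_\ell U_\ell$ equals the product of its marginals or is at $\ell_1$-distance at least $c_*$ from that product. For error probability at most $1/4$, order $k^{4/3}$ samples are sufficient and, in the worst case, necessary.*

Both corollaries are proved in Appendix C.

## 4 Estimation with Reweighted Collisions

### 4.1 Moment Equations and Their Estimates

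Split the sample from each mixture into seven equal batches. In this section and in Appendix A, $n$ denotes the batch size. This affects only the constants.

Fix a pair $e$, call its coordinates $x$ and $y$, and write $U_\ell$ for the marginal on this pair. Set $U_{\ell\otimes\ell'}(x,y)=U_\ell(x)U_{\ell'}(y)$ and $U_+=\sum_\ell U_\ell$. Pooling the mixtures, let $N_1(x)$, $N_2(y)$ and $N_3(x,y)$ be the counts in batches 1, 2 and 3. Define
$$w(x,y)=\frac12\,\frac{(1+N_1(x))(1+N_2(y))}{(k+mn)^2}+\frac12\,\frac{1+N_3(x,y)}{k^2+mn},\qquad \langle f,g\rangle=\sum_{x,y}\frac{fg}{w}.$$
The weights sum to one, so the associated norm satisfies $\|f\|_w\ge\|f\|_1$. For $r\in\Delta$, put
$$D_r=\sum_\ell r_\ell U_\ell-\sum_{\ell,\ell'}r_\ell r_{\ell'}U_{\ell\otimes\ell'}=D_e(\Theta^Tr).$$
Then $\|D_r\|_w$ is the PM-MMD for a diagonal kernel with entries $1/w$. Its parts can be estimated with very different accuracies, so we keep them separate:
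$$G_{\ell\ell'}(r)=\langle D_r,U_{\ell\otimes\ell'}\rangle,\qquad H_\ell(r)=\langle D_r,U_\ell\rangle,\qquad S=\langle U_+,U_+\rangle .$$

In each left argument, replace $U_\ell$ by its empirical law in batch 4. Replace $U_{\ell\otimes\ell'}$ by the product of the corresponding empirical marginals in batches 4 and 5. In each right argument, do the same with batches 6 and 7. This gives estimates $\widehat G,\widehat H,\widehat S$ that are unbiased given $w$.

The first term of $\widehat G$ counts chains of three observations, in which the middle one shares its $x$ with one neighbor and its $y$ with the other. Such chains appear long before whole cells repeat.

Put $\Lambda=(1+k/n)^2$ and $\lambda=1+k^2/n$. With a constant $\kappa\ge1$, define
$$\widetilde S=2\kappa\widehat S+\frac{\kappa^4\lambda}{n},\qquad \tau_G=\frac{\kappa\Lambda}{\sqrt n},\qquad \tau_H=\tau_G+\kappa\sqrt{\frac{\lambda\widetilde S}{n}} .$$

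**Algorithm 1.**

1. For each $e\in\mathcal A$, form
$$Z_e=\{r\in\Delta:\ |\widehat G_{\ell\ell'}(r)|\le\tau_G,\ |\widehat H_\ell(r)|\le\tau_H\ \text{ for all }\ell,\ell'\}.$$
2. Return an invertible row-stochastic matrix $\widehat\Theta$ such that the $i$th row of $\widehat\Theta^{-1}$ lies in $Z_e$ whenever $i\in R_e$. If none exists, return the identity.

The algorithm does not use $\gamma$. Step 2 is a polynomial feasibility problem whose number of variables and constraints depends only on $m$ and $d$.

### 4.2 Statistical Guarantees

**Lemma 1.** *There is $\kappa=\kappa(m,d,\bar r)$ such that, for arbitrary distributions $U_1,\dots,U_m$, the following hold with probability at least $1-1/(4d^2)$.*

- *(a) For all $r\in\Delta$ and all indices, $|\widehat G_{\ell\ell'}(r)-G_{\ell\ell'}(r)|\le\tau_G$ and $|\widehat H_\ell(r)-H_\ell(r)|\le\tau_H$.*
- *(b) If $n\ge k$, then $\tau_H\le C\sqrt S\,\psi_1\le C\psi_2$. Moreover, all $\langle U_\ell,U_{\ell'\otimes\ell''}\rangle$ and $\|U_{\ell\otimes\ell'}\|_w$ are at most $C$.*

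The next lemma describes what a single pair reveals. Its last two parts correspond to the three colors.

**Lemma 2.** *There is a constant $\eta>0$ with the following property. Suppose that the model lies in $\mathcal C_k(\mathbf R,\gamma)$ and that the event of Lemma 1 holds for $e$. Let $r\in Z_e$ and $\beta=\Theta^Tr$.*

- *(a) If $J_e=\emptyset$, then $\rho_e(\beta)\le C\psi_0$.*

*If $n\ge k$, the following also hold.*

- *(b) $\rho_e(\beta)\le C\psi_2$.*
- *(c) If $\|\beta_{J_e}\|_1\le\eta\rho_e(\beta)$, then $\rho_e(\beta)\le C\psi_1$.*
- *(d) If $J_e\ne\emptyset$ and all $\beta_j$ with $j\in J_e$ have the same sign, then $\min_{j\in J_e}|\beta_j|\le C\psi_1$.*

**Theorem 2.** *For every pattern, every $\gamma>0$ and every model in $\mathcal C_k(\mathbf R,\gamma)$, Algorithm 1 satisfies $\operatorname{err}(\widehat\Theta,\Theta)\le C\min\{1,\psi_{\mathbf R}\}$ with probability at least $3/4$.*

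Appendix A contains the proofs.

## 5 Lower Bounds from Hidden Signs

All three lower bounds use one random object. A *hidden table* of shape $(h,b)$ has $h$ groups of $b$ symbols. Each group is independently *live* or a *decoy*, with equal probabilities. The symbols of a live group receive independent uniform signs $\sigma\in\{-1,1\}$. In a decoy group, $\sigma=0$, and one uniformly chosen symbol is *heavy*.

For $\pi\in[0,1/2]$, the law $P_\pi$ first selects a group uniformly. In a live group it selects a symbol uniformly. In a decoy group it selects the heavy symbol with probability $\pi$, and a uniform symbol otherwise. Thus $P_0$ is uniform, $P_\pi$ is affine in $\pi$, and $\sigma P_\pi=\sigma P_0$.

Consider $K$ independent, unobserved tables and $N$ observations that are independent given the tables. Observation $j$ consists of two parts:

- one symbol $u_{js}$ from each table $s$, drawn independently from its law $P_{\pi_j}$;
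- a mark from a finite set, with density $f_j(\,\cdot\,;\sigma(u_{j1}),\dots,\sigma(u_{jK}))$ relative to the uniform law.

**Lemma 3.** *Let $(f_j)$ and $(f'_j)$ be two choices of mark densities, affine in each sign and with values in $[1/2,3/2]$. Suppose that $|f_j-f_j'|\le\epsilon$, and that every monomial of $f_j-f'_j$ has degree at least $\nu\in[K]$ in the signs. Fix $\pi_0>0$. There is $C_0=C_0(K,\pi_0)$ such that, for $h\ge C_0N$, the two laws of the observations satisfy*
$$\mathrm{TV}^2\le C_0N\epsilon^2b^{-\nu}.$$
*If all $\pi_j\ge\pi_0$, then $\mathrm{TV}^2\le C_0N\epsilon^2b^{-2\nu}$.*

We obtain $\psi_0$ by placing a table on each coordinate, with $\nu=2$. We obtain $\psi_1$ and $\psi_2$ by placing a table on the cells of each pair, with $\nu=1$. A 3-coloring allows heavy cells to be added without revealing the mixing matrix, and hence gives access to the second bound.

**Theorem 3.** *There is $\gamma_0=\gamma_0(m,d,\bar r)>0$ such that, for $0<\gamma\le\gamma_0$ and $k\ge4^m$,*

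- *(a) $\varepsilon^*(n,k)\ge c\min\{1,\psi_0\}$ for every pattern;*
- *(b) $\varepsilon^*(n,k)\ge c\min\{1,\psi_1\}$ for every pattern not of type 0;*
- *(c) $\varepsilon^*(n,k)\ge c\min\{1,\psi_2\}$ for every pattern of type 2.*

Appendix B contains the proofs.

## 6 Concluding Remarks

Independence patterns that are equally good for identification can differ polynomially in sample complexity. A common independent pair makes the mixing matrix estimable from a sublinear sample. In its absence, several pairs can cooperate, and 3-colorability decides whether they lower the exponent. The cooperation comes from the nonnegativity of the components, which prevents coefficients of the same sign from cancelling.

We have assumed a known pattern, a square mixing matrix and a common alphabet size. We have not optimized the dependence on $m$, $d$ or $\gamma$. Adaptation to an unknown pattern and the classification for unequal alphabets remain open.

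## Appendix A. Proofs of the Results in Section 4

### A.1 Proof of Lemma 1

**Weights.** Put $\bar w=\mathbb Ew$, $\bar S=\sum U_+^2/\bar w$, $u(x)=U_+(x)+1/n$ and $u'(y)=U_+(y)+1/n$. The three counts have means $nU_+(x)$, $nU_+(y)$ and $nU_+(x,y)$, and they come from independent batches. Hence
$$u(x)u'(y)\le2m^2\Lambda\bar w(x,y),\qquad U_+(x,y)+1/n\le2m\lambda\bar w(x,y).\tag{1}$$
In particular, $\bar S\le2m^2\lambda$.

If $N$ is a sum of independent Bernoulli variables with mean $\mu>0$, then
$$\mathbb E(1+N)^{-2}\le2\int_0^1(1-z)\,\mathbb Ez^N\,dz\le2\int_0^1(1-z)\exp\{-\mu(1-z)\}\,dz\le\frac2{\mu^2}.$$
The left side is also at most one, so $\mathbb E[(1+\mu)^2/(1+N)^2]\le8$ for all $\mu\ge0$. The ratio $\bar w/w$ is at most the larger of the corresponding ratios for the two summands of $w$. Therefore, pointwise,
$$\mathbb Ew^{-2}\le(64+8)\,\bar w^{-2},\qquad \mathbb Ew^{-1}\le9\,\bar w^{-1}.\tag{2}$$

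**Variances.** Condition on $w$. Each estimated inner product averages a function $\chi(Z_1,\dots,Z_p)$ over all tuples from $p$ independent samples of size $n$. Sorting pairs of tuples by the set $I$ of positions where their indices agree bounds its variance by
$$\sum_{\emptyset\ne I\subseteq[p]}n^{-|I|}\,\mathbb E\big[\mathbb E(\chi\mid Z_I)^2\big].\tag{3}$$

For $\langle U_\ell,U_{\ell'}\rangle$, expression (3) equals
$$\frac1n\sum\frac{U_\ell U_{\ell'}(U_\ell+U_{\ell'}+1/n)}{w^2}.$$
By (1) and (2), its expectation is at most $C\lambda\bar S/n$.

Next consider $\langle F,U_{\ell\otimes\ell'}\rangle$, where $F$ is a sampled law on $[k]^2$ whose marginals are at most those of $U_+$. Write $f(x)=U_\ell(x)$ and $g(y)=U_{\ell'}(y)$. Here $\chi=\mathbf 1\{X=X',Y=Y'\}/w(X,Y)$, with $(X,Y)\sim F$, $X'\sim f$ and $Y'\sim g$. The four terms of (3) that condition on $(X,Y)$ sum to
$$\frac1n\sum F\,\frac{(f^2+f/n)(g^2+g/n)}{w^2}.$$
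By Cauchy–Schwarz, the term for $X'$ alone satisfies
$$\frac1n\sum_xf(x)\Big(\sum_y\frac{F(x,y)g(y)}{w(x,y)}\Big)^2\le\frac1n\sum F\,\frac{f\,u\,g^2}{w^2}.$$
The term for $Y'$ is symmetric. The term for $(X',Y')$ is $n^{-2}\sum fgF^2/w^2$, where $F\le u$ and $1/n\le u'$. Each of these four quantities is at most $n^{-1}\sum F(uu')^2/w^2$. By (1) and (2), the expected conditional variance is at most $C\Lambda^2/n$.

A product of two empirical marginals is the average, over all pairings of the two samples, of the empirical law of the paired sample. By convexity, the last bound therefore also covers inner products of two product laws.

**The event.** We have $\mathbb ES\le9\bar S$, and $\mathbb E\langle F,U_{\ell\otimes\ell'}\rangle\le C\Lambda$ for every law $F$. Also
$$\bar S^2\le S\sum U_+^2w/\bar w^2$$
by Cauchy–Schwarz, and the last sum has mean $\bar S$. The coefficients of $D_r$ are bounded on $\Delta$. Markov's inequality and a union bound now give a constant $\kappa$ for which, with the required probability and uniformly in $r$,
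$$|\widehat G-G|\le\frac{\kappa\Lambda}{\sqrt n},\qquad |\widehat H-H|\le\frac{\kappa\Lambda}{\sqrt n}+\kappa\sqrt{\frac{\lambda\bar S}n},\qquad |\widehat S-S|\le\kappa\sqrt{\frac{\lambda\bar S}n},$$
$$\bar S/\kappa\le S\le\kappa\bar S,\qquad \langle U_\ell,U_{\ell'\otimes\ell''}\rangle\le\kappa\Lambda,\qquad \|U_{\ell\otimes\ell'}\|_w^2\le\kappa\Lambda .$$
On this event,
$$\bar S\le\kappa\widehat S+\kappa^2\sqrt{\lambda\bar S/n}\le\kappa\widehat S+\bar S/2+\kappa^4\lambda/(2n).$$
Thus $\bar S\le\widetilde S$, which proves (a).

If $n\ge k$, then $\Lambda\le4$ and $\lambda/n\le2$. Since $S\ge\|U_+\|_1^2\ge1$, we obtain $\widetilde S\le CS$ and $\tau_H\le C\sqrt{\lambda S/n}$. Finally, $\sqrt{\lambda/n}\le\psi_1\le\sqrt{2\lambda/n}$, $S\le C\lambda$ and $\lambda/\sqrt n=\psi_2$. This proves (b). ∎

### A.2 Proof of Lemma 2

Drop the subscript $e$, and write $\rho=\rho(\beta)$ and $D=D_r$. We may assume $\rho>0$. Decompose $D=Q+B$, where
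$$Q=\sum_{j\in J}\beta_jp_j(x,y),\qquad B=\sum_{j,l\in[m]}\big(\beta_j\mathbf 1\{j=l\in R\}-\beta_j\beta_l\big)\,p_j(x)p_l(y).$$
The coefficients of $B$ are Lipschitz on $\Delta$ and vanish at each $\mathbf e_i$ with $i\in R$. Express the components through the mixtures, using Definition 1(i). Then $B$ is a combination of the $U_{\ell\otimes\ell'}$ with coefficients bounded by $C\rho$. Likewise, $Q$ is a combination of the $U_\ell$ with coefficients bounded by $C\|\beta_J\|_1\le C\rho$.

Since $r\in Z_e$, Lemma 1(a) gives $|G_{\ell\ell'}(r)|\le2\tau_G$ and $|H_\ell(r)|\le2\tau_H$. As $\tau_G\le2\kappa\psi_0$, we have
$$|\langle D,B\rangle|\le C\rho\tau_G\le C\rho\psi_0,\qquad |\langle D,Q\rangle|\le C\rho\tau_H,\qquad \gamma\rho\le\|D\|_1\le\|D\|_w.\tag{4}$$

(a) Here $D=B$, so (4) gives $\gamma^2\rho^2\le C\rho\psi_0$.

(b) By (4), $\|D\|_w^2\le C\rho\tau_H\le C\|D\|_w\tau_H$. Lemma 1(b) then gives
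$$\gamma\rho\le\|D\|_w\le C\sqrt S\,\psi_1\le C\psi_2.\tag{5}$$

(c) Take $\eta\le\gamma/2$. Then $\|B\|_w\ge\|D\|_1-\|Q\|_1\ge\gamma\rho/2$. Lemma 1(b) gives $|\langle Q,B\rangle|\le C_1\eta\rho^2$, where $C_1$ does not depend on $\eta$. Consequently,
$$(\gamma^2/4-C_1\eta)\rho^2\le\langle D,B\rangle\le C\rho\psi_0 .$$
Choose also $\eta\le\gamma^2/(8C_1)$, and note that $\psi_0\le\psi_1$ when $n\ge k$.

(d) Let $\beta_*=\min_{j\in J}|\beta_j|\le\rho$. The components are nonnegative and the coefficients have one sign, so $|Q|\ge\beta_*\sum_{j\in J}p_j$ pointwise. For $j\in R$, the product form and Lemma 1(b) give $\|p_j\|_w\le C$. Similarly, $\|B\|_w\le C\rho$. Since $U_+\le m\sum_jp_j$,
$$\beta_*\sqrt S\le m\|Q\|_w+C\beta_*\le m\|D\|_w+C\rho\le C\|D\|_w .$$
Apply (5) and cancel $\sqrt S$. ∎

### A.3 Proof of Theorem 2

With probability at least $3/4$, the event of Lemma 1 holds for all pairs. On this event the true matrix is feasible, because $D_{r_i}=0$ on $e$ whenever $i\in R_e$. The error is always bounded, so we may assume that $\psi_{\mathbf R}$ is below a small constant. In types 1 and 2, this implies $n\ge k$.

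Let $\widehat r_i$ be the $i$th row of $\widehat\Theta^{-1}$. Put $\beta=\Theta^T\widehat r_i$ and $\rho=\min_{j\in[m]}\|\beta-\mathbf e_j\|_1$, so that $\rho\le\rho_e(\beta)$ for every $e$. We claim that $\rho\le C\psi_{\mathbf R}$. In type 0, apply Lemma 2(a) to the common pair. In type 2, apply Lemma 2(b) to any pair with $i\in R_e$.

In type 1, give $j$ the color $+$ if $\beta_j>\eta\rho/m$, the color $-$ if $\beta_j<-\eta\rho/m$, and the color $0$ otherwise. Since $\mathcal H_i$ is not 3-colorable, some $J_e$ with $i\in R_e$ is monochromatic. If its color is $0$, then $\|\beta_{J_e}\|_1\le\eta\rho_e(\beta)$ and Lemma 2(c) applies. Otherwise Lemma 2(d) gives $\eta\rho/m\le C\psi_1$. This proves the claim.

Thus $\|\widehat r_i-r_{\varphi(i)}\|_1\le\bar r\rho\le C\psi_{\mathbf R}<1$ for some index $\varphi(i)$. For $i\ne j$,
$$\|\widehat r_i-\widehat r_j\|_1\ge\|\widehat\Theta^T(\widehat r_i-\widehat r_j)\|_1=2,$$
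so $\varphi$ is a permutation. Relabel the components accordingly. The identity $\widehat\Theta-\Theta=\widehat\Theta(\Theta^{-1}-\widehat\Theta^{-1})\Theta$ completes the proof. ∎

## Appendix B. Proofs of the Results in Section 5

### B.1 Proof of Lemma 3

The symbols have the same law in both experiments. Their group labels are independent and uniform, regardless of the tables. Condition on these labels, and join two observations if they use the same group in some table. Call the connected components *clusters*. Different clusters are conditionally independent.

Fix a cluster of size $z$. Given its symbols $\mathbf u$, its marks have densities
$$F=\mathbb E\Big[\prod_jf_j\Bigm|\mathbf u\Big],\qquad F'=\mathbb E\Big[\prod_jf'_j\Bigm|\mathbf u\Big],$$
and both are at least $2^{-z}$. Call table $s$ *active for $j$* if $u_{js}$ lies in a live group and also occurs in another observation. Let $A_{js}$ be the probability of this event given $\mathbf u$.

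Write $\prod f'_j-\prod f_j$ as a telescoping sum whose $j$th term has the factor $f'_j-f_j$, and condition further on which groups are live. If $s$ is not active for $j$, then $\sigma(u_{js})$ is either zero or an independent centered sign that occurs in no other factor. Averaging replaces it by zero. The $j$th term therefore has mean zero unless at least $\nu$ tables are active for $j$. Since the tables are independent,
$$|F'-F|\le2^z\epsilon\sum_j\ \sum_{I\subseteq[K],\,|I|=\nu}\ \prod_{s\in I}A_{js}.\tag{6}$$

Symbols in a live group are uniform, so $\mathbb EA_{js}^2\le\mathbb EA_{js}\le z/b$.

Suppose now that all $\pi_j\ge\pi_0$. Consider a sequence of $z'\le z$ symbols in one group that contains a repetition. Its probability is $b^{-z'}$ if the group is live. If the group is a decoy, its probability is at least $b^{-1}\pi_0^2(2b)^{-(z'-2)}$, since the repeated symbol may be the heavy one. Bayes' rule gives $A_{js}\le2^z/(\pi_0^2b)$. Hence $\mathbb EA_{js}^2\le z2^z/(\pi_0^2b^2)$.

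Let $\vartheta=b^{-\nu}$ in the first case and $\vartheta=b^{-2\nu}$ in the second. For fixed $j$, the $A_{js}$ are independent across $s$. By (6), the expected squared Hellinger distance on the cluster satisfies
$$\mathbb E\int(\sqrt{F'}-\sqrt F)^2\le\mathbb E\int\frac{(F'-F)^2}F\le C_1^z\epsilon^2\vartheta,$$
where $C_1=C_1(K,\pi_0)$.

Counting spanning trees shows that the expected number of clusters of size $z$ is at most
$$\binom Nz z^{z-2}(K/h)^{z-1}\le3^zN(KN/h)^{z-1}.$$
Squared Hellinger distance is subadditive over products and dominates $\mathrm{TV}^2$. For $h\ge6C_1KN$, summation over $z$ gives $\mathrm{TV}^2\le6C_1N\epsilon^2\vartheta$. ∎

### B.2 A Sufficient Condition for the Margin

**Lemma 4.** *Let $a:\mathbb R^m\to\mathbb R^m$ and $M:\mathbb R^m\to\mathbb R^{m\times m}$ be linear. Suppose that $M(\mathbf e_j)=a(\mathbf e_j)a(\mathbf e_j)^T$ for $j\in R_e$, and that the matrix $A=(a(\mathbf e_j))_{j\in R_e}$ has full column rank. Then, for $\beta\in\Delta$,*
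$$\rho_e(\beta)\le C'\Phi,\qquad \Phi:=\|\beta_{J_e}\|_1+\|M(\beta)-a(\beta)a(\beta)^T\|_F .$$
*The constant depends only on $m$, $\bar r$, the norms of $a$ and $M$, and the least singular value of $A$.*

*Proof.* Setting $\beta_{J_e}$ to zero changes $M(\beta)-a(\beta)a(\beta)^T$ by $O(\Phi)$. The result is $A(\operatorname{diag}\beta_{R_e}-\beta_{R_e}\beta_{R_e}^T)A^T$. Therefore $|\beta_j(1-\beta_j)|=O(\Phi)$ for $j\in R_e$. It follows that $\beta$ is within $\ell_1$-distance $C''\Phi$ of a zero-one vector supported on $R_e$. If $C''\Phi<1$, this vector has sum one and is a basis vector. Otherwise $\rho_e(\beta)\le\bar r+1\le(\bar r+1)C''\Phi$. ∎

### B.3 Proof of Theorem 3

In this subsection, constants depend only on $m,d,\bar r$.

**Reduction to testing.** Fix a row-stochastic $\Theta_0$ with positive entries, close enough to the identity that $\|r_i\|_1<\bar r$ for all $i$. Let $\theta_\ell$ be its rows. For a nonzero vector $v$ with $\mathbf 1^Tv=0$, chosen below, define
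$$T\beta=\beta+\epsilon\beta_1v,$$
and let $\Theta_\epsilon$ have rows $T\theta_\ell$. There is a constant $\epsilon_0>0$ such that, for $0\le\epsilon\le\epsilon_0$, this matrix is row-stochastic and satisfies Definition 1(i), and
$$\tfrac12\|\beta\|_1\le\|T^{-1}\beta\|_1\le2\|\beta\|_1,\qquad \operatorname{err}(\Theta_\epsilon,\Theta_0)\ge c\epsilon .$$

For each $\epsilon$, we build components from at most $d^2$ hidden tables. Call the tables *good* if at least a quarter of the groups in each are live. We always take $h\ge8\log(16d^2)$, so Hoeffding's inequality makes them good with probability at least $15/16$. We will show that good tables give a model in $\mathcal C_k(\mathbf R,\gamma_0)$.

Suppose that the data laws for $0$ and $\epsilon$, averaged over the tables, are within total variation $1/8$. An estimator with error at most $c\epsilon/3$ with probability $3/4$ would give a test whose two error probabilities sum to at most $2(1/4+1/16)<7/8$. This is impossible, so $\varepsilon^*(n,k)\ge c\epsilon/3$.

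Each coordinate has the form $x_s=(u_s,\xi_s,\zeta_s)$, with a symbol $u_s$ and marks $\xi_s,\zeta_s\in\{-1,1\}^m$. Unused elements of $[k]$ have probability zero. Densities are relative to counting measure on symbols and the uniform law on marks. For $e=(s,t)$, put
$$E_e(\beta)=\sum_{j\in J_e}\beta_j\zeta_{sj}\zeta_{tj}.$$
We specify $q_\beta$ as an affine function of $\beta$. The components are then $p_j=q_{\mathbf e_j}$, and the mixtures are $U_\ell=q_{T\theta_\ell}$. Let $\alpha>0$ be a sufficiently small constant.

**Part (a).** Take $v=\mathbf e_2-\mathbf e_1$. Give each coordinate $s$ its own table, with law $P^s=P_{1/2}$ and sign $\sigma_s=\sigma(u_s)$. Set $a(\beta)=\alpha T^{-1}\beta$ and $M(\beta)=\sum_j\beta_ja(\mathbf e_j)a(\mathbf e_j)^T$. Define
$$q_\beta=\prod_sP^s(u_s)\Big[1+\sum_s\sigma_s\,a(\beta)^T\xi_s+\sum_{e=(s,t)\in\mathcal A}\sigma_s\sigma_t\big(\xi_s^TM(\beta)\xi_t+\alpha E_e(\beta)\big)\Big].$$
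For every probability vector $\beta$, the bracket is a mark density with values in $[1/2,3/2]$. Integrating out the other coordinates gives
$$D_e(\beta)=P^sP^t\sigma_s\sigma_t\Big[\xi_s^T\big(M(\beta)-a(\beta)a(\beta)^T\big)\xi_t+\alpha E_e(\beta)\Big].$$
This vanishes at $\mathbf e_j$ for $j\in R_e$. Integrate it against $\sigma_s\sigma_t\xi_{sj}\xi_{tl}$ and $\sigma_s\sigma_t\zeta_{sj}\zeta_{tj}$. For good tables, this gives $\|D_e(\beta)\|_1\ge c\Phi$. Lemma 4 yields a constant margin.

First replace each table by a single symbol with $\sigma=1$. This needs only $k\ge4^m$. The mixture densities change by at most $C\epsilon$, so $\mathrm{TV}^2\le Cn\epsilon^2$. Hence, for every pattern,
$$\varepsilon^*(n,k)\ge cn^{-1/2}.\tag{7}$$

Now use random tables, with $h$ a large constant multiple of $n$ and $b=\lfloor k/(4^mh)\rfloor$. If $b=0$, then $k\le Cn$ and (7) suffices. Otherwise $b\ge ck/n$. Since $a(T\theta_\ell)=\alpha\theta_\ell$, only the terms of degree two in the signs depend on $\epsilon$, and they change by at most $C\epsilon$. Lemma 3 with $K=d$, $N=mn$, $\nu=2$ and $\pi_j=1/2$ gives $\mathrm{TV}^2\le Cn\epsilon^2b^{-4}$. Take $\epsilon=c\min\{1,k^2n^{-5/2}\}$ and combine the result with (7).

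**Parts (b) and (c): the direction.** We choose $v$ and vectors $\omega_e\ge0$, supported on $J_e$ and with $\|\omega_e\|_1\le1$, such that
$$v_{J_e}\ne0\quad\text{and}\quad\omega_e^Tv=0\qquad\text{for all }e\in\mathcal A.\tag{8}$$
For (b), every $J_e$ is nonempty. Take $v=(1-m,1,\dots,1)^T$ and $\omega_e=0$.

For (c), relabel so that $\mathcal H_1$ is 3-colorable, and fix a coloring. For $j\ne1$, put $v_j=1$, $0$ or $-m$ according as $j$ has color $+$, $0$ or $-$. Put $v_1=-\sum_{j\ne1}v_j$. Since $\mathcal H_1$ is nonempty, some $j\ne1$ has a nonzero color. Fewer than $m$ of these indices have color $+$, so $v_1\ne0$.

If $1\in J_e$, take $\omega_e=0$. Otherwise $J_e$ contains two colors. If it contains an index $j$ of color $0$, take $\omega_e=\mathbf e_j$. If not, choose $j,l\in J_e$ of colors $+$ and $-$, and take $\omega_e=(m\mathbf e_j+\mathbf e_l)/(m+1)$. Then (8) holds, and $\omega_e$ is a probability vector whenever $1\in R_e$.

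**The components.** Let the symbol of each coordinate range over $[h_1b_1]$. For every coordinate pair $e=(s,t)$, place an independent table of shape $(h,b)=(h_1^2,b_1^2)$ on the cells $(u_s,u_t)$. Denote its sign by $\sigma^e$, its law $P_{1/2}$ by $P^e$, and the marginals of $P^e$ by $P^e_s$ and $P^e_t$. Let $\upsilon$ be the uniform law on all symbols. A subscript restricts it to the indicated coordinates, and $-e$ denotes the coordinates outside $e$. Put
$$\mu_s=\frac1d\Big(\upsilon_s+\sum_{e\ni s}P_s^e\Big),\qquad\mu=\bigotimes_s\mu_s,$$
where the sum runs over all $d-1$ pairs containing $s$.

Let $a(\beta)$ be $\alpha$ times the orthogonal projection of $\beta$ onto $v^\perp$. By (8), $v$ and the $\mathbf e_j$ with $j\in R_e$ are linearly independent. Hence the vectors $a(\mathbf e_j)$, $j\in R_e$, are linearly independent. There is also a linear map $M_e$ of norm $O(\alpha^2)$ with
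$$M_e(v)=0,\qquad M_e(\mathbf e_j)=a(\mathbf e_j)a(\mathbf e_j)^T\quad(j\in R_e).$$
Let $\widetilde E_e(\beta)$ be $E_e(\beta)$ if $1\in R_e$, and $E_e(T^{-1}\beta)$ otherwise. Define
$$V_\beta=1+\sum_sa(\beta)^T\xi_s+\sum_{e=(s,t)\in\mathcal A}\xi_s^TM_e(\beta)\xi_t,$$
$$W_e(\beta)=(\omega_e^T\beta)\,(P^e-P^e_s\otimes P^e_t)+\upsilon_e\,\sigma^e\widetilde E_e(\beta),$$
$$q_\beta=\mu V_\beta+\alpha\sum_{e\in\mathcal A}W_e(\beta)\otimes\upsilon_{-e}.$$

Both marginals of $W_e(\beta)$ vanish. Thus $q_\beta$ has total mass one, and $W_e$ affects no bivariate marginal other than that of $e$. It follows that
$$D_e(\beta)=\mu_s\mu_t\ \xi_s^T\big(M_e(\beta)-a(\beta)a(\beta)^T\big)\xi_t+\alpha W_e(\beta).$$
This vanishes at $\mathbf e_j$ for $j\in R_e$, because $T\mathbf e_j=\mathbf e_j$ for $j\ne1$.

For the margin, integrate $D_e(\beta)$ against $\xi_{sj}\xi_{tl}$ and $\sigma^e\zeta_{sj}\zeta_{tj}$. When $1\in J_e$, use also $\|\beta_{J_e}\|_1\le(1+\epsilon\|v\|_1)\|(T^{-1}\beta)_{J_e}\|_1$. For good tables, we again obtain $\|D_e(\beta)\|_1\ge c\Phi$, and Lemma 4 gives a constant margin. Let $\gamma_0$ be the smallest margin in our constructions, over the finitely many patterns.

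It remains to check nonnegativity. Write
$$\begin{aligned}q_\beta={}&\Big\{\mu V_\beta-\alpha\sum_{e\in\mathcal A}\big[(\omega_e^T\beta)P_s^e\otimes P_t^e\otimes\upsilon_{-e}+2\upsilon\big]\Big\}\\&+\alpha\sum_{e\in\mathcal A}\Big[(\omega_e^T\beta)P^e+\upsilon_e\big(2+\sigma^e\widetilde E_e(\beta)\big)\Big]\otimes\upsilon_{-e}.\end{aligned}\tag{9}$$
For a probability vector $\beta$, we have $V_\beta\ge1/2$, $0\le\omega_e^T\beta\le1$ and $|\widetilde E_e(\beta)|\le2$. So the second line is nonnegative. Expanding $\mu$ gives an average of $d^d$ product laws, which include $\upsilon$ and each $P_s^e\otimes P_t^e\otimes\upsilon_{-e}$ as distinct terms. Take $\alpha\le d^{-d}/(4|\mathcal A|)$. The first line is then a sum of these product laws, each multiplied by a nonnegative function of the marks that does not depend on the tables. Hence the components are probability distributions.

**Indistinguishability.** Put $\beta=T\theta_\ell$ in (9). Since $a(v)=0$, $M_e(v)=0$ and $\omega_e^Tv=0$, neither $V_\beta$ nor $\omega_{e\ell}:=\omega_e^T\beta$ depends on $\epsilon$. The bracket in the second line equals $(2+\omega_{e\ell})Q_{e\ell}$, where
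$$Q_{e\ell}=P_\pi\Big(1+\frac{\sigma^e\widetilde E_e(T\theta_\ell)}{2+\omega_{e\ell}}\Big),\qquad\pi=\frac{\omega_{e\ell}}{4+2\omega_{e\ell}},$$
and $P_\pi$ refers to the table of $e$. Here $|\widetilde E_e(T\theta_\ell)|\le1$, so the mark density lies in $[1/2,3/2]$.

For every pair $e$, consider the experiment consisting of $2mn$ draws from $P^e$ and, if $e\in\mathcal A$, $n$ draws from each $Q_{e\ell}$. These experiments are independent across pairs. By (9), they suffice to simulate all the data by a rule that uses neither $\epsilon$ nor the tables. Indeed, a draw from one of the product laws in the first line needs at most two fresh draws from each $P^e$.

Only the experiments with $e\in\mathcal A$ and $1\in R_e$ depend on $\epsilon$. Lemma 3 applies to each of them with $K=\nu=1$ and $N=3mn$, where the draws from $P^e$ receive uniform marks. In part (c), every $\pi$ in these experiments is at least one sixth of the smallest entry of $\Theta_0$. Summing total variation over pairs gives
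$$\mathrm{TV}^2\le Cn\epsilon^2/b\quad\text{in (b)},\qquad\mathrm{TV}^2\le Cn\epsilon^2/b^2\quad\text{in (c)}.$$

Choose $h_1=\lceil C\sqrt n\rceil$ with $C$ large, and $b_1=\lfloor k/(4^mh_1)\rfloor$. If $b_1=0$, then $k^2\le Cn$ and (7) suffices. Otherwise $b\ge ck^2/n$. Take $\epsilon=c\min\{1,k/n\}$ in (b) and $\epsilon=c\min\{1,k^2n^{-3/2}\}$ in (c). Together with (7), this proves both parts. ∎

## Appendix C. Proofs of the Corollaries in Section 3

### C.1 Proof of Corollary 1

An index $i$ and a coloring of $\mathcal H_i$ form a certificate. For hardness, recall that graph 3-colorability is NP-complete [16]. Given a graph $\Gamma$, let the components be the vertices of the disjoint union $\Gamma\sqcup K_4$. For each edge, introduce a new coordinate pair $e$ whose set $J_e$ is that edge. Every vertex is avoided by some edge, so this defines a pattern. Deleting a vertex of $\Gamma$ leaves $K_4$ intact. Deleting a vertex of $K_4$ leaves $\Gamma\sqcup K_3$. The pattern therefore has type 2 exactly when $\Gamma$ is 3-colorable. ∎

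### C.2 Proof of Corollary 2

For sufficiency, accept when $r\in Z_e$. Work on the event of Lemma 1, with $n\ge k$. If $D_r=0$, the test accepts. If it accepts, then
$$\|D_r\|_1^2\le\|D_r\|_w^2=\sum_\ell r_\ell H_\ell(r)-\sum_{\ell,\ell'}r_\ell r_{\ell'}G_{\ell\ell'}(r)\le C\psi_2 .$$
This is below $c_*^2$ once $n$ is a sufficiently large multiple of $k^{4/3}$.

For necessity, take $m$ disjoint pairs whose sets $R_e$ are the $m$ singletons. Since $m\ge3$, this pattern has type 2. Use the construction for Theorem 3(c) with $\epsilon=\epsilon_0$, the pair with $R_e=\{1\}$, and $r=(\Theta_0^T)^{-1}\mathbf e_1$. Under $\Theta_0$ we have $D_r=0$. Under $\Theta_\epsilon$ we have $\Theta_\epsilon^Tr=\mathbf e_1+\epsilon_0v$, so good tables give $\|D_r\|_1\ge\gamma_0\epsilon_0\|v\|_1$. Let $c_*$ be at most this constant. For large $k$ and $n\le ck^{4/3}$, the data laws satisfy $\mathrm{TV}^2\le Cn^3/k^4\le1/64$. The reduction in Appendix B.3 then excludes a test with both error probabilities at most $1/4$. ∎
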